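# A conjugate descent projection method for convex constrained monotone equations that may have no solution, with a sharp residual bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence theorems for derivative-free projection methods for $\mathcal H(x)=0$, $x\in\psi$, assume that a solution exists. This paper removes that assumption. Let $\mathcal H$ be $L$-Lipschitz and $\mu$-strongly monotone on $\mathbb R^n$, let $\psi$ be nonempty, closed and convex, and let $\ell\in[\mu,L]$ be a Lipschitz constant of $\mathcal H$ along the normals of $\psi$. We give a conjugate descent method that uses none of these constants. Its feasible iterates converge to a point whose residual is at most $\sqrt{\ell/\mu}$ times the least residual on $\psi$. Convergence is linear if the system is solvable or if $\ell$ is supplied. When $\ell>\mu$ and $L\ge\ell+2\mu$, the factor is sharp: any smaller one requires exponentially many evaluations in $n$, even for randomized methods on a half-space. For maps that are only continuous and monotone, with a concave modulus of continuity along the normals and a feasible point of residual $\delta$ within a given distance, we determine the corresponding threshold up to an additive $3\delta$.

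**Keywords:** conjugate descent; convex constraints; inconsistent equations; projection method; approximation factor; evaluation complexity

**Mathematics Subject Classification:** 47H05, 65H10, 65K05, 90C56, 90C60

## 1. Introduction

This paper studies the system
$$\mathcal H(x)=0,\qquad x\in\psi, \tag{1.1}$$
in which $\psi\subseteq\mathbb R^n$ is nonempty, closed and convex, and the continuous map $\mathcal H:\mathbb R^n\to\mathbb R^n$ satisfies
$$(\mathcal H(x)-\mathcal H(y))^T(x-y)\ge0\qquad\forall x,y\in\mathbb R^n. \tag{1.2}$$
We write $\|\cdot\|$ for the Euclidean norm, $P_\psi$ for the projection onto $\psi$, $\operatorname{dist}(y)=\|y-P_\psi(y)\|$, and $t_+=\max\{t,0\}$.

In applications such as signal recovery, $\mathcal H$ is built from measurements and $\psi$ expresses prior knowledge. A small measurement error can move every zero of $\mathcal H$ out of $\psi$. The natural benchmark is then the least residual
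$$\delta^*=\inf_{x\in\psi}\|\mathcal H(x)\|. \tag{1.3}$$
Problem (1.3) is in general nonconvex and nonsmooth, even for strongly monotone $\mathcal H$.

Most derivative-free methods for (1.1) use the hyperplane projection of Solodov and Svaiter [2], which Wang et al. [3] adapted to convex constraints. Abdullahi et al. [1] combined it with a modification of Fletcher's conjugate descent (CD) direction [4]. Their main result, Theorem 3.1 of [1], states that
$$\liminf_{k\to\infty}\|\mathcal H(x_k)\|=0 \tag{1.4}$$
if $\mathcal H$ is Lipschitz continuous, $\mathcal H$ is strongly monotone, and (1.1) has a solution.

The first two hypotheses have been weakened for related methods. Ibrahim et al. [5] obtained convergence for pseudomonotone maps without Lipschitz continuity. Hamiss et al. [6] proved (1.4) for a spectral conjugate gradient method and continuous monotone maps. For unconstrained Lipschitz monotone equations, Kimiaei et al. [7] proved an $O(k^{-1/2})$ best-iterate residual rate for a broad family of directions, and linear convergence under an error bound. All these results keep the third hypothesis.

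Inconsistent problems are usually treated by changing the notion of solution. Combettes and Bondon [8] minimized a convex proximity function over the hard constraints. Combettes and Woodstock [9] replaced inconsistent nonlinear equations by a variational inequality. Bauschke et al. [10] studied inclusions in which one operator is replaced by its Yosida approximation. Closest in spirit to the present question, Mou et al. [11] established optimal approximation factors for linear fixed point equations projected onto a subspace. They measure the distance to the true solution, in a statistical model. We know of no earlier result that determines how closely (1.3) can be approximated for nonlinear monotone maps.

Let $\mathcal H$ be $L$-Lipschitz and $\mu$-strongly monotone. Put $\kappa=L/\mu$ and $K=\sqrt{\ell/\mu}\le\sqrt\kappa$, where $\ell$ is the constant in (3.3) below. We prove the following.

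- Without any solvability assumption, a CD projection method satisfies
$$\lim_{k\to\infty}\|\mathcal H(x_k)\|\le K\delta^*, \tag{1.5}$$
and its iterates converge (Theorem 3.1). For $\delta^*=0$ this gives (1.4) with a linear rate.
- If $L\ge\ell+2\mu$, guaranteeing a factor $C\in(1,K)$ requires at least $\big(\frac{K-1/K}{C-1/C}\big)^{n-2}-1$ evaluations (Theorem 4.1). For $\delta^*>0$ and known constants, $\big(\frac K{C-1}\big)^{n-1}$ evaluations suffice, up to polynomial and logarithmic factors (Theorem 4.2).
- Theorems 3.2 and 4.3 give upper and lower bounds for maps that are only continuous and monotone.

The method is a modification of the scheme in [1], and we do not claim (1.5) for the original scheme. Both evaluate $\mathcal H$ outside $\psi$.

## 2. Motivation and derivation

We require two things of the method:

- If (1.1) is solvable, it should converge to a solution.
- Otherwise, and without being told so, it should return a feasible point whose residual is a small multiple of $\delta^*$.

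Two standard remedies lose a factor of order $\kappa$, already in the plane.

The first is to project the unconstrained zero onto $\psi$. For $\mathcal H(x)=(\mu x_1,Lx_2)$ and $\psi=\{x_1+x_2\ge1\}$, we have $\delta^*=L\mu/\sqrt{L^2+\mu^2}$. The projected zero $(\frac12,\frac12)$ has residual $\frac12(\kappa+\kappa^{-1})\delta^*$.

The second is to solve the variational inequality for $\mathcal H$ on $\psi$. Let $\mathcal H$ be $L$ times the rotation through $\theta=\arccos(1/\kappa)$, and let $\psi=\{x_1\ge1\}$. Then $\delta^*=L$. The variational inequality is solved by $(1,-\tan\theta)$, which has residual $\kappa\delta^*$.

These remedies correspond to the extremes $p=0$ and $p\to\infty$ of the classical penalized equation [10, 12]
$$G_p(y):=\mathcal H(y)+p\,(y-P_\psi(y))=0. \tag{2.1}$$
We show that the right penalty is a finite one, equal to the slope of $\mathcal H$ along the normals of $\psi$. This slope can be learned during the iteration.

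Let $y_k$ be the current point, $p_k$ the current penalty, $g_k=G_{p_k}(y_k)$ and $s_{k-1}=y_k-y_{k-1}$. For a fixed $\gamma>0$ we use a truncated CD parameter of the kind considered in [1],
$$\beta_k=\frac{\|g_k\|^2}{\max\{-g_{k-1}^Ts_{k-1},\ \gamma\|g_k\|\|s_{k-1}\|\}}. \tag{2.2}$$
The direction is
$$d_0=-g_0,\qquad d_k=-g_k+\beta_k\Big(s_{k-1}-\frac{g_k^Ts_{k-1}}{\|g_k\|^2}\,g_k\Big),\quad k\ge1. \tag{2.3}$$
The orthogonalization in (2.3) follows Zhang et al. [13] and Cheng [14]. It gives descent for either sign of $g_k^Ts_{k-1}$, so we do not rely on Lemma 3.1 of [1]. The line search below is of the type introduced by Khobotov [15]. Put $M=\sqrt{1+\gamma^{-2}}$.

We use the following standard facts [16]. The maps $P_\psi$ and $I-P_\psi$ are monotone and nonexpansive, and
$$(y-P_\psi(y))^T(y-x)\ge\operatorname{dist}(y)^2\qquad\forall y\in\mathbb R^n,\ x\in\psi. \tag{2.4}$$
A continuous strongly monotone map on $\mathbb R^n$ has exactly one zero.

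**The penalized conjugate descent (PCD) algorithm**

**Input:** $x_0\in\psi$, $\gamma>0$, $\zeta>0$, and $p_{-1}\ge0$ (by default $p_{-1}=0$). Set $y_0=x_0$, $\alpha_{-1}=\zeta$ and $k=0$.

**Step i:** Set $x_k=P_\psi(y_k)$. If $x_k=y_k$, set $p_k=p_{k-1}$. Otherwise set
$$p_k=\max\Big\{p_{k-1},\ \frac{\|\mathcal H(y_k)-\mathcal H(x_k)\|}{\|y_k-x_k\|}\Big\}. \tag{2.5}$$

**Step ii:** Compute $g_k=G_{p_k}(y_k)$. If $g_k=0$, stop.

**Step iii:** Compute $d_k$ from (2.2) and (2.3).

**Step iv:** Let $\alpha_k$ be the first of the numbers $\alpha=2\alpha_{k-1},\ \alpha_{k-1},\ \alpha_{k-1}/2,\dots$ for which
$$\|G_{p_k}(y_k+\alpha d_k)-g_k\|\le\frac{\|g_k\|}{2M}. \tag{2.6}$$

**Step v:** With $z_k=y_k+\alpha_kd_k$ and $h_k=G_{p_k}(z_k)$, set
$$y_{k+1}=y_k-\lambda_kh_k,\qquad \lambda_k=\frac{h_k^T(y_k-z_k)}{\|h_k\|^2}. \tag{2.7}$$

**Step vi:** Increase $k$ by one and return to Step i.

If the algorithm stops, all sequences are continued as constants.

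## 3. Convergence analysis

Theorem 3.1 uses the first two assumptions of [1] and omits the third.

**Assumption 3.1.** For some $L>0$,
$$\|\mathcal H(x)-\mathcal H(y)\|\le L\|x-y\|\qquad\forall x,y\in\mathbb R^n. \tag{3.1}$$

**Assumption 3.2.** For some $\mu>0$,
$$(\mathcal H(x)-\mathcal H(y))^T(x-y)\ge\mu\|x-y\|^2\qquad\forall x,y\in\mathbb R^n. \tag{3.2}$$

Under these assumptions, let $\ell\in[\mu,L]$ be any number such that
$$\|\mathcal H(y)-\mathcal H(P_\psi(y))\|\le\ell\operatorname{dist}(y)\qquad\forall y\in\mathbb R^n. \tag{3.3}$$
This is no further restriction, since $\ell=L$ always qualifies.

The three lemmas below need only continuity and Assumption 3.2. For each $p\ge0$, the map $G_p$ is then $\mu$-strongly monotone, and we denote its zero by $\bar y(p)$. Also, $\|\mathcal H\|$ is coercive, so the infimum in (1.3) is attained.

**Lemma 3.1.** *The direction (2.3) satisfies $g_k^Td_k=-\|g_k\|^2$ and $\|d_k\|\le M\|g_k\|$.*

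*Proof.* The vector $d_k+g_k$ is orthogonal to $g_k$. It vanishes for $k=0$, and for $k\ge1$ its norm is at most $\beta_k\|s_{k-1}\|\le\|g_k\|/\gamma$. $\square$

The next lemma is a version of the usual estimate for a hyperplane projection [2].

**Lemma 3.2.** *If $g_k\ne0$, then Step iv terminates, $y_{k+1}\ne y_k$, and*
$$\|y_{k+1}-\bar y(p_k)\|^2\le\Big(1-\frac{4\mu\alpha_k}{27}\Big)\|y_k-\bar y(p_k)\|^2. \tag{3.4}$$

*Proof.* By continuity, (2.6) holds for all small $\alpha$. Lemma 3.1 and (2.6) give
$$\mu\|y_k-z_k\|^2\le(g_k-h_k)^T(y_k-z_k)\le\tfrac12\alpha_k\|g_k\|^2.$$
Since $g_k^T(y_k-z_k)=\alpha_k\|g_k\|^2$, it follows that
$$h_k^T(y_k-z_k)\ge\tfrac12\alpha_k\|g_k\|^2\ge\mu\|y_k-z_k\|^2. \tag{3.5}$$
Also $0<\|h_k\|\le\frac32\|g_k\|$ by (2.6). Hence $\lambda_k\ge2\alpha_k/9$ and $y_{k+1}\ne y_k$.

Write $\bar y=\bar y(p_k)$. By (2.7), (3.5) and strong monotonicity,
$$\begin{aligned}\|y_{k+1}-\bar y\|^2&=\|y_k-\bar y\|^2-\lambda_kh_k^T(y_k-z_k)-2\lambda_kh_k^T(z_k-\bar y)\\&\le\|y_k-\bar y\|^2-\lambda_k\mu\big(\|y_k-z_k\|^2+2\|z_k-\bar y\|^2\big).\end{aligned}$$
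The inequality $a^2+2b^2\ge\frac23(a+b)^2$ now gives (3.4). $\square$

**Lemma 3.3.** *Let $\bar x\in\psi$, $y\in\mathbb R^n$, $p\ge0$, and $e=\|\mathcal H(\bar x)\|+\|G_p(y)\|$. Then*
$$\|y-\bar x\|\le\frac e\mu,\qquad p\operatorname{dist}(y)^2\le\frac{e^2}{4\mu}. \tag{3.6}$$

*Proof.* Put $r=\|y-\bar x\|$. By (2.4) and (3.2),
$$\mu r^2+p\operatorname{dist}(y)^2\le(G_p(y)-\mathcal H(\bar x))^T(y-\bar x)\le er.$$
Both claims follow, because $er-\mu r^2\le e^2/(4\mu)$. $\square$

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, and let $0\le p_{-1}\le\ell$. Put*
$$K=\sqrt{\ell/\mu},\qquad\bar\alpha=\min\Big\{\zeta,\frac1{8LM^2}\Big\},\qquad q=\Big(1-\frac{4\mu\bar\alpha}{27}\Big)^{1/2}.$$
*Whether or not (1.1) has a solution, the PCD algorithm has the following properties.*

*(a) The sequence $\{x_k\}$ converges to a point $x_\infty\in\psi$ with*
$$\|\mathcal H(x_\infty)\|\le K\delta^*\le\sqrt\kappa\,\delta^*. \tag{3.7}$$

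*(b) If $\delta^*=0$ or $p_{-1}=\ell$, then for all $k\ge0$,*
$$\|x_k-x_\infty\|\le\frac{q^k}{\mu}\|\mathcal H(x_0)\|,\qquad\|\mathcal H(x_k)\|\le K\delta^*+4\kappa q^k\|\mathcal H(x_0)\|. \tag{3.8}$$

*(c) The first $N$ iterations use at most $4N+\log_2(\zeta/\bar\alpha)$ evaluations of $\mathcal H$.*

*Proof.* By (2.5) and (3.3), the sequence $\{p_k\}$ is nondecreasing and has a limit $p_\infty\le\ell\le L$. Each $G_{p_k}$ is therefore $2L$-Lipschitz, and every $\alpha\le1/(4LM^2)$ satisfies (2.6). By induction, $\alpha_k\ge\bar\alpha$.

Iteration $k$ uses at most two evaluations in Steps i and ii, and $2+\log_2(\alpha_{k-1}/\alpha_k)$ in Step iv. Summation gives (c).

Let $\bar x$ attain (1.3). Lemma 3.3 at $y=\bar y(p)$ yields
$$\operatorname{dist}(\bar y(p))\le\frac{\delta^*}\mu,\qquad 2p\operatorname{dist}(\bar y(p))\le\sqrt{\frac p\mu}\;\delta^*. \tag{3.9}$$
For $p,p'\ge0$, strong monotonicity of $G_{p'}$ then gives
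$$\mu\|\bar y(p')-\bar y(p)\|\le\|G_{p'}(\bar y(p))\|=|p'-p|\operatorname{dist}(\bar y(p))\le|p'-p|\frac{\delta^*}\mu. \tag{3.10}$$

Put $D_k=\|y_k-\bar y(p_k)\|$. From (3.4) and (3.10),
$$D_{k+1}\le qD_k+(p_{k+1}-p_k)\frac{\delta^*}{\mu^2}. \tag{3.11}$$
The last term tends to zero and $q<1$, so $D_k\to0$. By (3.10), $y_k\to\bar y(p_\infty)$. Hence $x_k\to x_\infty:=P_\psi(\bar y(p_\infty))$.

Step i ensures that $\|\mathcal H(x_k)-\mathcal H(y_k)\|\le p_k\operatorname{dist}(y_k)$. By (2.1), we also have $\|\mathcal H(y_k)\|\le\|g_k\|+p_k\operatorname{dist}(y_k)$. Using (3.9), we obtain
$$\begin{aligned}\|\mathcal H(x_k)\|&\le\|g_k\|+2p_k\operatorname{dist}(y_k)\\&\le2LD_k+2p_kD_k+2p_k\operatorname{dist}(\bar y(p_k))\\&\le4LD_k+K\delta^*.\end{aligned}\tag{3.12}$$
Letting $k\to\infty$ proves (a).

In either case of (b), the point $\bar y(p_k)$ does not depend on $k$, by (3.10), and the last term of (3.11) vanishes. Since $y_0\in\psi$, we have $D_0\le\|g_0\|/\mu=\|\mathcal H(x_0)\|/\mu$. Now (3.8) follows from $\|x_k-x_\infty\|\le D_k\le q^kD_0$ and (3.12). $\square$

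If $\zeta\ge1/(8LM^2)$, then $q^2=1-1/(54M^2\kappa)$. For fixed $\gamma$, with $p_{-1}=\ell$ and $\delta^*>0$, every factor $C>K$ is thus reached after
$$O\Big(\kappa\ln\Big(2+\frac{\kappa\|\mathcal H(x_0)\|}{(C-K)\delta^*}\Big)\Big)$$
iterations, in any dimension.

We now drop Assumptions 3.1 and 3.2 as well. The parameters then depend on the data of the problem.

**Theorem 3.2.** *Let $\mathcal H$ be continuous and monotone, and let $\delta,R>0$. Suppose that some $\bar x\in\psi$ satisfies $\|\bar x-x_0\|\le R$ and $\|\mathcal H(\bar x)\|\le\delta$. Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing, with*
$$\|\mathcal H(y)-\mathcal H(P_\psi(y))\|\le\omega(\operatorname{dist}(y))\qquad\text{whenever }\|y-x_0\|\le4R. \tag{3.13}$$
*Put*
$$\Theta=\inf_{s>0}\Big(\frac{\delta R}s+\omega(s)\Big), \tag{3.14}$$
*and let $\epsilon>\Theta+3\delta$. Then there are $p,\eta>0$, depending only on $\delta,R,\omega,\epsilon$, with the following property.*

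*Apply the PCD algorithm to $\mathcal H(\cdot)+(\delta/R)(\cdot-x_0)$ with the penalty frozen at $p$. It reaches $\|g_k\|\le\eta$ after finitely many evaluations, and then $\|\mathcal H(x_k)\|\le\epsilon$. For maps with a given modulus of uniform continuity on $\mathbb R^n$, the number of evaluations is bounded independently of $n$ and $\psi$.*

*Proof.* Put $\tau=\delta/R$. Choose $s>0$ and $\eta\in(0,\delta]$ such that $E=(2\delta+\eta)^2/(4\tau)$ satisfies
$$E/s+\omega(s)+3\delta+2\eta\le\epsilon.$$
This is possible because $E\to\delta R$ as $\eta\to0$. Set $p=E/s^2$, and let $G$ be the map (2.1) formed from the regularized operator.

The regularized operator is $\tau$-strongly monotone and has norm at most $2\delta$ at $\bar x$. If $\|g_k\|\le\eta$, Lemma 3.3 gives $\operatorname{dist}(y_k)\le s$ and $\tau\|y_k-x_0\|\le3\delta+\eta$. In particular $\|y_k-x_0\|\le4R$, and so
$$\|\mathcal H(x_k)\|\le\omega(s)+\|g_k\|+ps+\tau\|y_k-x_0\|\le\epsilon.$$

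It remains to prove termination. By Lemma 3.3, the zero $\bar y$ of $G$ is within $3R$ of $x_0$. By Lemma 3.2, all $y_k$ are within $3R$ of $\bar y$. On the closed ball of radius $3R+1$ about $\bar y$, let $B$ bound $\|G\|$. Choose $\varrho\in(0,1]$ so that, on this ball, $G$ varies by at most $\eta/(2M)$ over distances at most $\varrho$.

While $\|g_k\|>\eta$, every $\alpha\le\varrho/(MB)$ satisfies (2.6). Hence $\alpha_k\ge\min\{\zeta,\varrho/(2MB)\}$, and (3.4) makes $\|y_k-\bar y\|$ decrease geometrically. Once this distance is at most $\varrho$, we have $\|g_k\|\le\eta$. Evaluations are counted as in Theorem 3.1(c).

Finally, $G(\bar y)=0$. A modulus of uniform continuity of $\mathcal H$, together with $p,\tau,R,\eta,M$, therefore determines admissible values of $B$ and $\varrho$. $\square$

For $\omega(s)=\ell s$ we get $\Theta=2\sqrt{\ell R\delta}$. More generally, $\omega(s)=\ell s^\nu$ with $0<\nu\le1$ gives
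$$\Theta=(1+1/\nu)\,(\nu\ell)^{1/(1+\nu)}(R\delta)^{\nu/(1+\nu)}.$$
If (1.1) is solvable, $\delta$ may be taken arbitrarily small. Continuity provides an $\omega$ with $\omega(0+)=0$, so every $\epsilon>0$ is then attainable.

## 4. Worst-case test problems

In place of numerical experiments, this section compares the PCD algorithm with all other methods on explicit test problems.

A *method with budget $N$* may be randomized, and it knows $\psi$, $x_0$ and all constants. It evaluates $\mathcal H$ at no more than $N$ adaptively chosen points of $\mathbb R^n$, and it returns a point of $\psi$. Throughout this section $n\ge3$. In the test problems,
$$x=(\xi,t)\in\mathbb R^{n-1}\times\mathbb R,\qquad\psi=\{t\ge0\},\qquad x_0=0.$$

The lower bounds use the classical device of hiding a perturbation in a small region [17]. The task here is to make that perturbation as deep as monotonicity allows.

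**Lemma 4.1.** *Let $\mathcal H_0$ be a fixed map and $\mathcal H_v$ a map depending on a random parameter $v$. Suppose that $\operatorname{Prob}\{\mathcal H_v(x)\ne\mathcal H_0(x)\}\le\pi_0$ for every $x$. Suppose also that no $x\in\psi$ with $\mathcal H_v(x)=\mathcal H_0(x)$ is an acceptable answer for $\mathcal H_v$. If a method with budget $N$ succeeds with probability at least $\frac12$ on every $\mathcal H_v$, then $N+1\ge1/(2\pi_0)$.*

*Proof.* Fix the random seed and run the method on $\mathcal H_0$. Its queries and its output form at most $N+1$ points. With probability at least $1-(N+1)\pi_0$, the map $\mathcal H_v$ agrees with $\mathcal H_0$ at all of them. The run on $\mathcal H_v$ is then identical and fails. Averaging over the seed gives $(N+1)\pi_0\ge\frac12$. $\square$

If $v$ is uniform on the unit sphere of $\mathbb R^{n-1}$, $u\ne0$ and $0<\varphi<\pi/2$, then
$$\operatorname{Prob}\{\angle(u,v)<\varphi\}=\frac{\int_0^\varphi\sin^{n-3}\theta\,d\theta}{2\int_0^{\pi/2}\sin^{n-3}\theta\,d\theta}\le\frac12\sin^{n-2}\varphi. \tag{4.1}$$
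The inequality follows from the substitution $\sin\theta=\sin\varphi\sin\theta'$, for which $d\theta\le\sin\varphi\,d\theta'$.

**T1.** Let $\ell>\mu>0$, $K=\sqrt{\ell/\mu}$ and $\Lambda=\sqrt{K^2-1}$. For a $\Lambda$-Lipschitz function $w:\mathbb R^{n-1}\to[0,\infty)$, define
$$\mathcal H(\xi,t)=\big(2\mu\xi,\ \ell t+w(2\mu\xi)\big). \tag{4.2}$$

**Lemma 4.2.** *The map (4.2) satisfies (3.2), (3.3), and (3.1) with $L=\ell+2\mu$. On $\psi$, with $u=2\mu\xi$,*
$$\|\mathcal H(\xi,t)\|^2\ge\|u\|^2+w(u)^2, \tag{4.3}$$
*with equality for $t=0$. Moreover, $\|\mathcal H(x_0)\|\le K\delta^*$.*

*Proof.* For two points $x$ and $x'$, put $a=\|\xi-\xi'\|$ and $b=|t-t'|$. Since $\ell-\mu=\mu\Lambda^2$,
$$(\mathcal H(x)-\mathcal H(x'))^T(x-x')-\mu(a^2+b^2)\ge\mu a^2-2\mu\Lambda ab+\mu\Lambda^2b^2\ge0.$$
By the Cauchy–Schwarz inequality,
$$\|\mathcal H(x)-\mathcal H(x')\|^2\le4\mu^2a^2+(2\mu\Lambda a+\ell b)^2\le(\ell^2+4\mu\ell)(a^2+b^2).$$
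These estimates give (3.2) and (3.1). For $t<0$ we have $P_\psi(\xi,t)=(\xi,0)$, which gives (3.3). Inequality (4.3) holds because $t\ge0$ and $w\ge0$. Finally,
$$\|\mathcal H(x_0)\|=w(0)\le w(u)+\Lambda\|u\|\le K\sqrt{\|u\|^2+w(u)^2}$$
for every $u$. $\square$

**Theorem 4.1.** *Let $\ell>\mu>0$, $L\ge\ell+2\mu$ and $1<C<K$. Suppose that, for every map satisfying (3.1)–(3.3) with the half-space $\psi$ and having $\delta^*>0$, a method with budget $N$ returns $x$ with $\|\mathcal H(x)\|\le C\delta^*$ with probability at least $\frac12$. Then*
$$N+1\ge\Big(\frac{K-1/K}{C-1/C}\Big)^{n-2}. \tag{4.4}$$
*If also $C\le9/8$, then*
$$N+1\ge\frac12\Big(\frac{\Lambda\min\{1,\Lambda\}}{32(C-1)}\Big)^{n-1}. \tag{4.5}$$

*Proof.* Fix $c\in(C,K)$, and define $\varphi\in(0,\pi/2)$ by $\sin\varphi=(c-1/c)/(K-1/K)$. The matrix
$$A=\begin{pmatrix}\cos\varphi&-K^{-1}\sin\varphi\\K\sin\varphi&\cos\varphi\end{pmatrix}$$
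has determinant one, and
$$\operatorname{trace}(A^TA)=2+(K-1/K)^2\sin^2\varphi=c^2+c^{-2}.$$
The eigenvalues of $A^TA$ are therefore $c^2$ and $c^{-2}$, so $\|A\|=c$.

The matrix $A$ maps $(\cos\theta,K\sin\theta)$ to $(\cos(\theta+\varphi),K\sin(\theta+\varphi))$. The first of these vectors has norm $f(\theta)=\sqrt{1+\Lambda^2\sin^2\theta}$. Hence some $\theta$ satisfies
$$f(\theta+\varphi)=cf(\theta). \tag{4.6}$$
Adding $\pi$ to $\theta$ if necessary, we may assume $\sin(\theta+\varphi)\ge0$. Put
$$h=\frac1{cf(\theta+\varphi)},\qquad r=h\Lambda\sin(\theta+\varphi).$$
Then $r^2+h^2=c^{-2}$, and (4.6) gives $h+\Lambda r\sin(\theta+\varphi)=f(\theta)$.

For a unit vector $v\in\mathbb R^{n-1}$, define
$$w_0(u)=\big(f(\theta)-\Lambda\|u\|\sin\theta\big)_+,\qquad w_v(u)=\min\{w_0(u),\ h+\Lambda\|u-rv\|\}.$$
Both functions are nonnegative, $\Lambda$-Lipschitz, and positive at $0$. Let $\mathcal H_0$ and $\mathcal H_v$ be the corresponding maps (4.2).

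By the Cauchy–Schwarz inequality,
$$f(\theta)\le w_0(u)+\Lambda\|u\|\sin\theta\le f(\theta)\sqrt{\|u\|^2+w_0(u)^2}.$$
Thus $\|\mathcal H_0\|\ge1$ on $\psi$. For $\mathcal H_v$, the point with $u=rv$ and $t=0$ shows that $\delta^*\le1/c<1/C$, while $\delta^*>0$ by Lemma 4.2. No point where the two maps agree is therefore acceptable.

Suppose that $u=0$ or $\angle(u,v)\ge\varphi$. Then
$$\|u-rv\|\ge\sqrt{(r\cos\varphi-\|u\|)^2+r^2\sin^2\varphi}\ge(r\cos\varphi-\|u\|)\sin\theta+r\sin\varphi\cos\theta.$$
The right side equals $r\sin(\theta+\varphi)-\|u\|\sin\theta$. Consequently,
$$h+\Lambda\|u-rv\|\ge f(\theta)-\Lambda\|u\|\sin\theta,$$
and $w_v(u)=w_0(u)$. For uniform $v$, Lemma 4.1 and (4.1) give $N+1\ge(\sin\varphi)^{2-n}$. Letting $c\downarrow C$ proves (4.4).

For (4.5), put $\epsilon=C-1\le\frac18$ and $r_0=\frac14\min\{1,\Lambda\}$. Let $v$ be uniform in the ball of radius $r_0$ about the origin of $\mathbb R^{n-1}$, and use
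$$w_0(u)=\sqrt{1-\min\{\|u\|,r_0\}^2},\qquad w_v(u)=w_0(u)-\big(4\epsilon-\tfrac12\Lambda\|u-v\|\big)_+.$$
The function $w_0$ is $\frac12\Lambda$-Lipschitz and at least $\frac78$. Hence $w_v$ is positive and $\Lambda$-Lipschitz. Again $\|\mathcal H_0\|\ge1$ on $\psi$, whereas
$$\|v\|^2+w_v(v)^2=1-8\epsilon w_0(v)+16\epsilon^2\le1-5\epsilon<C^{-2}.$$
The two functions differ only where $\|u-v\|<8\epsilon/\Lambda$. Lemma 4.1 applies with $\pi_0=(8\epsilon/(\Lambda r_0))^{n-1}$ and gives (4.5). $\square$

For $\ell>\mu$ and $L\ge\ell+2\mu$, Theorems 3.1 and 4.1 identify $K$ as the exact boundary between dimension-free and exponential cost. If only $\mu$ and $L$ are specified and $\kappa>3$, the choice $\ell=L-2\mu$ places this boundary between $\sqrt{\kappa-2}$ and $\sqrt\kappa$. We do not determine its position within that interval.

Factors below $K$ can be reached by applying the PCD algorithm to shifted equations.

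**Theorem 4.2.** *Let $\psi$ be any nonempty closed convex set, and let $x_0\in\psi$. Suppose that (3.1)–(3.3) hold with known constants, that $\delta^*>0$, and that $1<C<K$. Then a deterministic method finds $x\in\psi$ with $\|\mathcal H(x)\|\le C\delta^*$ using*
$$O\Big(n^3\kappa\,\Gamma^2\Big(\frac K{C-1}\Big)^{n-1}\Big),\qquad\Gamma=\ln\frac{2\kappa nC\|\mathcal H(x_0)\|}{(C-1)\delta^*}, \tag{4.7}$$
*evaluations. The implied constant is absolute, and $\delta^*$ need not be known.*

*Proof.* Put $V=\|\mathcal H(x_0)\|$, and define $\varphi\in(0,\pi/2)$, $\epsilon$ and $C_0$ by
$$\sin\varphi=\Big(1-\frac1n\Big)\frac{C-1}K,\qquad\epsilon=\frac{C-1}{2nC},\qquad C_0=1+K\sin\varphi+\epsilon.$$
Then $C_0=C-(C-1)/n+\epsilon\le C$. Since $\epsilon(1+C)\le(C-1)/n$, we also have $(1+\epsilon)C_0\le C$.

Böröczky and Wintsche [18] proved that, for $d\ge3$ and acute $\varphi$, the sphere $S^d$ has a covering by caps of angular radius $\varphi$ in which no point is covered more than $400d\ln d$ times. Such a cap of $S^{n-1}$ has normalized measure at least $\sin^{n-1}\varphi/(\pi n)$. Since $(1-1/n)^{1-n}\le e$, the sphere $S^{n-1}$ is covered by $O(n^3(K/(C-1))^{n-1})$ caps, with centers $v_i$. For $n=3$, a maximal $\varphi$-separated set gives the same bound.

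For a level $T\in(0,V]$, perform the following test. For each $i$, put $a_i=T\cos\varphi\,v_i$. Run the PCD algorithm on $\mathcal H-a_i$, with $p_{-1}=\ell$, $\gamma=1$ and $\zeta=1/L$, until $8\kappa q^kV\le\epsilon T$. The test *succeeds* if some output satisfies $\|\mathcal H(x)\|\le C_0T$.

Suppose that $\delta^*\le T$. By convexity of $\psi$ and continuity, some $x'\in\psi$ has $\|\mathcal H(x')\|=T$. For some $i$ we then have $\|\mathcal H(x')-a_i\|\le T\sin\varphi$. The map $\mathcal H-a_i$ has the same constants as $\mathcal H$, and its norm at $x_0$ is at most $2V$. By (3.8), the corresponding output satisfies
$$\|\mathcal H(x)\|\le\|a_i\|+KT\sin\varphi+\epsilon T\le C_0T.$$
A failed test therefore proves that $\delta^*>T$.

Let $T_j=V(1+\epsilon)^{-j}$, and count $j=0$ as successful, with output $x_0$. Test $j=1,2,4,\dots$ until a failure occurs. Then bisect to find a successful index $j$ for which $j+1$ fails. Its output satisfies
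$$\|\mathcal H(x)\|\le C_0(1+\epsilon)T_{j+1}\le C\delta^*.$$

Every successful index satisfies $(1+\epsilon)^j\le CV/\delta^*$. There are thus $O(\Gamma)$ tests, and all tested levels satisfy $V/T_j\le2(CV/\delta^*)^2$. Each run uses $O(\kappa\Gamma)$ evaluations by Theorem 3.1(c). This gives (4.7). $\square$

On the family T1, $\Gamma$ grows only logarithmically in $n$, by Lemma 4.2. The bases of the exponentials in (4.7) and (4.4) differ by the factor $(1+1/C)/(1-K^{-2})$, which tends to one as $C\to\infty$. For fixed $n$ and fixed constants as in Theorem 4.1, the bound (4.5) shows that the exponent $n-1$ of $1/(C-1)$ in (4.7) is optimal.

The second test problem concerns Theorem 3.2.

**T2.** Let $\delta,R,\Theta>0$, and put $\tau=\delta/R$ and $\bar b=\Theta/(2\sqrt{\delta R})$. For a $1$-Lipschitz function $w:\mathbb R^{n-1}\to[0,R]$, define
$$\mathcal H(\xi,t)=(\tau\xi,\ \Phi(\xi,t)),\qquad\Phi(\xi,t)=\max_{0\le b\le\bar b}\big(b^2t+2b\sqrt\tau\,w(\xi)\big). \tag{4.8}$$

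**Theorem 4.3.** *Let $\delta,R>0$, and let $\omega$ be concave and nondecreasing with $\omega(0)=0$. Define $\Theta$ by (3.14), and let $0<\epsilon<\Theta$. Suppose that, for every map satisfying the hypotheses of Theorem 3.2 on $\mathcal H$ with the half-space $\psi$, a method with budget $N$ returns $x$ with $\|\mathcal H(x)\|\le\epsilon$ with probability at least $\frac12$. Then*
$$N+1\ge(\Theta/\epsilon)^{n-2}. \tag{4.9}$$
*This remains true if the maps are required to be Lipschitz with the dimension-free constant $\delta/R+\Theta/R+\Theta^2/(4\delta R)$.*

*Proof.* The map (4.8) has the stated Lipschitz constant, because $2\bar b\sqrt\tau=\Theta/R$.

To prove monotonicity, restrict $\mathcal H$ to a segment with direction $(\Delta\xi,\Delta t)$. At almost every point, the restrictions of $\Phi$ and $w$ are both differentiable. At such a point, the derivative of $\Phi$ equals that of any branch $b$ attaining the maximum, since their difference has a minimum there. The derivative of $\mathcal H^T(\Delta\xi,\Delta t)$ is therefore at least
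$$\tau\|\Delta\xi\|^2-2b\sqrt\tau\,\|\Delta\xi\||\Delta t|+b^2(\Delta t)^2\ge0.$$
Integration gives (1.2).

To check (3.13), note that for $s>0$,
$$0\le\Phi(\xi,0)-\Phi(\xi,-s)\le\min_{0\le b\le\bar b}\big(b^2s+2(\bar b-b)\sqrt{\delta R}\big).$$
Put $s_0=2\delta R/\Theta$. For $s\ge s_0$, the choice $b=\sqrt{\delta R}/s$ bounds the minimum by $\Theta-\delta R/s$, which is at most $\omega(s)$ by (3.14). In particular, $\omega(s_0)\ge\Theta/2$. For $s\le s_0$, the choice $b=\bar b$ and concavity give the bound
$$\frac s{s_0}\cdot\frac\Theta2\le\frac s{s_0}\,\omega(s_0)\le\omega(s).$$

Now fix $\vartheta\in(\epsilon/\Theta,1)$. For a uniform unit vector $v$, use
$$w_0\equiv\vartheta R,\qquad w_v(\xi)=\min\{\vartheta R,\ \|\xi-Rv\|\}.$$
The point $\bar x=(Rv,0)$ is feasible, lies at distance $R$ from $x_0$, and satisfies $\|\mathcal H_v(\bar x)\|=\delta$. On the other hand, $\|\mathcal H_0\|\ge\vartheta\Theta>\epsilon$ on $\psi$.

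The two maps differ only where $\xi\ne0$ and $\angle(\xi,v)<\arcsin\vartheta$. Lemma 4.1 and (4.1) give $N+1\ge\vartheta^{2-n}$. Letting $\vartheta\downarrow\epsilon/\Theta$ proves (4.9). $\square$

### 4.1. Application of the PCD algorithm to signal recovery

The $\ell_1$-regularized least squares problem can be written as the equation
$$\mathcal H(z)=\min\{z,\ Bz+c\}=0,$$
where $B$ is symmetric positive semidefinite and the minimum is componentwise [1, 19]. Rescale the objective so that $\|B\|\le2$. Then $\mathcal H(z)=z-((I-B)z-c)_+$ is the identity minus a nonexpansive map, so it is monotone and $2$-Lipschitz.

Let $\psi$ impose further convex information, such as amplitude bounds or a known support. With noisy data, $\psi$ may contain no zero of $\mathcal H$. Suppose that the vector representing the true signal lies in $\psi$, is within $R$ of $x_0$, and has residual at most $\delta$. Theorem 3.2 then gives a point of $\psi$ with residual at most $\epsilon$, for any $\epsilon>2\sqrt{2R\delta}+3\delta$. For given $R$, $\delta$ and $\epsilon$, the bound on the number of evaluations does not depend on the length of the signal.

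## 5. Conclusions

The solvability assumption in the convergence theorem of Abdullahi et al. [1] can be removed by adding a finite, self-adjusting penalty to a conjugate descent projection method. Under their other two assumptions, the iterates converge to a feasible point whose residual is at most $\sqrt{\ell/\mu}\le\sqrt{L/\mu}$ times the least possible one.

When $\ell>\mu$ and $L\ge\ell+2\mu$, no method can guarantee a smaller constant factor without exponentially many evaluations in the dimension. For continuous monotone maps as in Theorem 3.2, with concave $\omega$, the corresponding residual threshold lies between $\Theta$ and $\Theta+3\delta$. The exact threshold in terms of $\kappa$ alone, and the exact base of the exponential cost below the threshold, remain open.
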